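Claude

*Autonomous unpublished manuscript*

*Research Note*

# A Dichotomy for Enumerating the Best Explanations of a Clause over Finite Domains

## Abstract

We study the enumeration of all subset-minimal explanations in multivalued abduction. The knowledge base is a conjunction of constraints from a fixed finite language over a finite domain, hypotheses are partial assignments, and the query is a clause, that is, a disjunction of literals $x\neq a$. We show that for every language, either enumeration is possible in incremental polynomial time, or it is impossible in output-polynomial time unless P = NP. The criterion is algebraic and decidable. For linear equations modulo $m$, it places the problem on the tractable side exactly when $m$ is squarefree.

## 1. Introduction

An observation usually has several explanations. A diagnosis system that returns one minimal set of causes says nothing about the alternatives, so one often wants them all. There may be exponentially many, and the natural goal is then an algorithm whose running time is polynomial in the size of the input and of what it has printed so far.

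Zanuttini (2003) showed, by means of projection, how to find one best explanation for several classes of propositional knowledge bases, including systems of linear equations modulo 2. Among the questions he left open are how to enumerate the best explanations, which cases are tractable for multivalued theories, and how to decide whether an abducible is relevant. We treat the first two together, for clause queries and for every finite constraint language over every finite domain. For languages with constants, the answer also settles the third.

Enumeration turns out to be tractable when two conditions hold, and hard otherwise. The first, *few subpowers*, is familiar from constraint satisfaction, and it is enough for finding one explanation. The second is the absence of what we call a *square*. Informally, it says that one variable cannot carry two pieces of linear information of the same kind. Thus enumeration is tractable for equations modulo 2, 3 or 6 and hard for equations modulo 4, although one best explanation is easy to find in all four cases.

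The algorithm rests on a structural fact. Under the two conditions, the knowledge base determines linearly many matroids on its variables, and the domains of all large best explanations can be read off their circuits.

Sections 2 and 3 give the definitions and the main theorem, and Section 4 discusses earlier work. Section 5 presents the algorithm and Section 6 the hardness proofs. Section 7 draws some consequences, and Section 8 lists open questions.

## 2. Preliminaries

Fix a finite domain $D$ and a *language* $\Gamma$, that is, a finite set of relations on $D$. A *$\Gamma$-formula* $\Sigma$ is a conjunction of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$, given with a set $Var(\Sigma)$ that contains its variables. Its set of models is $\mathcal M(\Sigma)$. We identify a partial assignment $f$ with the conjunction of the literals $x=f(x)$, and write $f|_S$ for its restriction to $S$. We abbreviate $S\setminus\{i\}$ to $S-i$.

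Let $\Gamma^c$ be $\Gamma$ together with the *constants* $\{a\}$, $a\in D$. A relation is *definable* if it is a projection of the set of models of a $\Gamma^c$-formula in which equalities are also allowed. A *polymorphism* of a language is an operation on $D$ that preserves all its relations when applied coordinatewise. Let $\mathbf D$ be the algebra whose operations are the polymorphisms of $\Gamma^c$. A nonempty relation is definable if and only if it is a subalgebra of a power of $\mathbf D$ (Geiger, 1968). The operations of $\mathbf D$ are idempotent, so congruence classes are subalgebras in all the algebras below.

**Definition 1 (few subpowers)** *$\Gamma$ has* few subpowers *if for some $k\ge3$ it has a polymorphism $p$ of arity $3+k$ satisfying*
$$p(x,x,y;\,z,y,\dots,y)=y,\qquad p(y,x,x;\,y,\dots,y,z,y,\dots,y)=y,$$
*where in the second identity $z$ may be in any of the last $k-1$ positions.*

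Kearnes and Szendrei (2012) show that this is equivalent to the usual definition by edge operations (Berman et al., 2010). Whenever $\Gamma$ has few subpowers, $k$ and $p$ are fixed as above. We use three groups of known results.

**Fact 1** *$\Gamma$ has few subpowers if and only if the variety generated by $\mathbf D$ is congruence modular (Berman et al., 2010; Barto, 2018). In this case, satisfiability of $\Gamma^c$-formulas is polynomial (Idziak et al., 2010).*

**Fact 2 (Freese & McKenzie, 1987, Chapters 4 and 5)** *In a congruence modular variety, the commutator $[\theta,\psi]$ of congruences is symmetric, lies below $\theta\wedge\psi$, and distributes over joins. For a surjective homomorphism $\pi$, one has $\pi^{-1}[\theta,\psi]=[\pi^{-1}\theta,\pi^{-1}\psi]\vee\ker\pi$. Moreover, there is a term $d$ satisfying $d(x,x,y)=y$ such that, whenever $\mu\le\nu\le\delta$ and $[\delta,\nu]\le\mu$:*

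1. *$d(x,y,y)\mathrel\mu x$ for all $x\mathrel\nu y$;*
2. *$(x,y,z)\mapsto d(x,y,z)/\mu$ is a homomorphism on $\{(x,y,z)\mid x\mathrel\nu y\mathrel\delta z\}$;*
3. *for every $b$, the quotient $(b/\nu)/\mu$ is an abelian group with zero $b/\mu$, on which $d$ is $x-y+z$.*

An enumeration algorithm is *output-polynomial* if its total time is polynomial in the input size and the number of outputs. It runs in *incremental polynomial time* if, for every $N$, it prints $N$ distinct outputs or finishes within time polynomial in the input size and $N$. For matroid terminology we refer to Oxley (2011).

**Fact 3 (Khachiyan et al., 2005)** *Given a matroid by an independence oracle, the circuits through a given element can be enumerated in incremental polynomial time.*

The following lemma uses an argument of Kearnes and Szendrei (2012). We write assignments to a disjoint union $I\cup J$ as pairs.

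**Lemma 1** *Let $R\subseteq D^I\times D^J$ be preserved by $p$. Suppose that for each $T\subseteq J$ with $|T|\le k-2$, some member of $R$ agrees with $(b,f)$ on $I\cup T$. If $(b,g),(b',g),(b',f)\in R$ for some $b'$ and $g$, then $(b,f)\in R$.*

**Proof** We extend the assumption to all $T\subseteq J$ by induction on $|T|$. If $|T|\ge k-1$, choose distinct $j_2,\dots,j_k\in T$, and $h_l\in R$ agreeing with $(b,f)$ on $I\cup(T-j_l)$. Then
$$p\big((b',f),(b',g),(b,g);\,(b',f),h_2,\dots,h_k\big)\in R$$
agrees with $b$ on $I$ by the first identity, and with $f$ on $T$ by the second. □

## 3. The Model of Abduction

We use Zanuttini's model, with $D$ in place of $\{0,1\}$.

**Definition 2 (abduction problem, explanation)** *An* abduction problem over $\Gamma$ *is a triple $\Pi=(\Sigma,\alpha,A)$. Here $\Sigma$ is a $\Gamma$-formula, $A\subseteq Var(\Sigma)$ is the set of* abducibles*, and the* query *is a clause $\alpha=\bigvee_{q\in Q}(q\ne c(q))$, where $Q\subseteq Var(\Sigma)$ and $c:Q\to D$. A* hypothesis *is a partial assignment $f:S\to D$ with $S\subseteq A$, and its* size *is $|S|$. It is an* explanation *if $\Sigma\wedge f$ is satisfiable and implies $\alpha$. It is a* best explanation *if moreover no proper restriction of it is an explanation.*

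We keep the notation $Q$ and $c$ throughout. Since $c$ is the negation of $\alpha$, the best explanations are those minimal hypotheses inconsistent with $\Sigma\wedge c$ that are consistent with $\Sigma$. An abducible is *relevant* if some best explanation assigns it.

**Definition 3 (square)** *A* square *of $\Gamma$ consists of a nontrivial abelian group $V$, a set $E\subseteq D$, a reflexive relation $P$ on $E$, and maps $u:E\to V$ and $w:P\to V$, such that:*

- *$u(x)=u(x')$ for all $(x,x')\in P$, and $w(x,x)=0$ for all $x\in E$;*
- *the map $(x,x')\mapsto(u(x),w(x,x'))$ sends $P$ onto $V^2$;*
- *the following two relations are definable:*
$$L=\{(x,x',y,y')\in E^4\mid u(x)-u(x')=u(y)-u(y')\},$$
$$W=\{(x,x',y,y')\in P\times E^2\mid w(x,x')=u(y)-u(y')\}.$$

For instance, equations modulo 4 have a square with $V=\mathbb Z_2$. Here $u$ is parity, $P$ is equality of parities, and $w(x,x')=(x'-x)/2$.

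**Theorem 1** *Let $\Gamma$ be a finite language over a finite domain.*

1. *If $\Gamma$ has few subpowers and no square, the best explanations of abduction problems over $\Gamma$ can be enumerated in incremental polynomial time.*
2. *Otherwise, there is a constant $t$ such that deciding whether there is a best explanation of size greater than $t$ is NP-hard, even for clauses of bounded length. In this case there is no output-polynomial enumeration algorithm unless P = NP.*

*It is decidable which case holds for a given $\Gamma$.*

## 4. Previous Work

Over the Boolean domain, the complexity of deciding whether an explanation exists was classified by Creignou and Zanuttini (2006) and by Nordh and Zanuttini (2008). Eiter and Makino (2007) give algorithms and hardness results for enumerating explanations from Horn theories. Schmidt et al. (2025) classify relevance for almost all Boolean languages, in a model with positive hypotheses and conjunctions of variables as queries.

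Beyond the Boolean domain, Wrona (2014) derives tractability of abduction from local-to-global consistency. An explanation exists exactly when the projections of $\Sigma$ and $\Sigma\wedge c$ onto $A$ differ, so the work of Bova et al. (2013) on comparing projections is also close to ours. Together with Fact 1, it shows that this comparison is polynomial with few subpowers and coNP-hard without. Section 6.1 adapts their use of non-modularity to clause queries. These results concern the existence of an explanation, and they do not distinguish $\mathbb Z_4$ from $\mathbb Z_2$.

The closest enumeration result is Fact 3, which essentially handles linear equations over a field. Our contribution is to find matroids in every tractable language, including nonlinear ones, and to prove that enumeration is hard whenever the construction fails. We know of no earlier classification of this enumeration problem over arbitrary finite domains.

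## 5. A General Enumeration Algorithm

In this section $\Gamma$ has few subpowers and no square. Fix $\Pi$, and let
$$B=\mathcal M(\Sigma),\qquad B'=\mathcal M(\Sigma\wedge c).$$
By Fact 1, the best explanations of size less than $k$ can be found in polynomial time by exhaustive search. If $B'=\emptyset$ there are no others, so we assume $B'\neq\emptyset$. A best explanation of size at least 2 assigns no variable $q\in Q$. Indeed, the literal $q=c(q)$ would be redundant, and any other value of $q$ would explain $\alpha$ by itself.

We view $B$ as an algebra, and write $B_i\le\mathbf D$ for its projection onto the variable $i$. For a set of variables $Y$, let $\eta_Y$ be the congruence of $B$ given by agreement on $Y$. We identify the congruences of $B_i$ with those of $B$ above $\eta_i=\eta_{\{i\}}$. Define
$$\tau_i(Y)=\{(g(i),h(i))\mid g,h\in B,\ g|_Y=h|_Y\}.$$
This is a reflexive and symmetric subalgebra of $B_i^2$. Its transitive closure $\theta_i(Y)$ is the congruence of $B_i$ corresponding to $\eta_i\vee\eta_Y$. Both can be computed with $|D|^2$ satisfiability tests on two copies of $\Sigma$.

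### 5.1 Explanations with a Given Domain

**Lemma 2** *Let $S\subseteq A\setminus Q$ with $|S|\ge k$, let $i\in S$, and put $\theta=\theta_i(Q\cup(S-i))$. Then $f:S\to D$ is a best explanation if and only if:*

- *(a) $f$ extends to a member of $B$;*
- *(b) $f|_{S-j}$ extends to a member of $B'$ for each $j\in S-i$;*
- *(c) $f|_{S-i}$ extends to some $g\in B'$ with $(g(i),f(i))\notin\theta$.*

*The best explanations with domain $S$ can be enumerated with polynomial delay.*

**Proof** Assume (a)–(c). If $f$ extended to some $h\in B'$, then $g$ and $h$ would agree on $Q\cup(S-i)$, contradicting (c). So $f$ is an explanation, and it is minimal by (b) and (c).

Conversely, let $f$ be a best explanation. Then (a) and (b) hold, and $f|_{S-i}$ extends to some $g\in B'$. Put $J=Q\cup(S-i)$, $\tau=\tau_i(J)$, $b=f(i)$ and $f'=g|_J$. Let $R_0$ be the projection of $B$ onto $\{i\}\cup J$, so that $(b,f')\notin R_0$. With $\tau^n$ denoting the $n$-fold composition, let
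$$R_n=\{(y,h)\mid (y',h)\in R_0\text{ and }(y',y)\in\tau^n\text{ for some }y'\}.$$
These relations contain $R_0$ and are preserved by $p$. Any $T\subseteq J$ of size at most $k-2$ omits some $j\in S-i$. Hence, by (b), some member of $R_0$ agrees with $(b,f')$ on $\{i\}\cup T$.

Suppose that $(g(i),b)\in\theta$. Then $(b,f')\in R_n$ for some least $n\ge1$. So $(b',f')\in R_{n-1}$ for some $b'$ with $(b',b)\in\tau$. By the definition of $\tau$, there is $h$ with $(b,h),(b',h)\in R_0$. Lemma 1 now gives $(b,f')\in R_{n-1}$, a contradiction. This proves (c).

Once the pair $(g(i),f(i))$ is fixed, conditions (a)–(c) are expressed by a $\Gamma^c$-formula made of $|S|+1$ copies of $\Sigma$. So at most $|D|^2$ satisfiability tests decide whether a partial assignment extends to a best explanation with domain $S$. Backtracking with this test has polynomial delay. □

It remains to enumerate the domains.

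### 5.2 The Matroids of a Knowledge Base

A *cover* $\mu\prec\nu$ is a pair of congruences $\mu<\nu$ of $B$ with none strictly between them. Its *centralizer* is the largest congruence $\rho$ with $[\rho,\nu]\le\mu$, which always contains $\mu$. The cover is *abelian* if $\nu\le\rho$. Its *block at* $g\in B$ is the algebra $(g/\nu)/\mu$, with the distinguished element $g/\mu$.

The next notion is a variant of similarity in commutator theory (Freese & McKenzie, 1987).

**Definition 4 (type)** *Two covers have the same* type *if they have the same centralizer, and either both are nonabelian, or both are abelian and for every $g\in B$ their blocks at $g$ are isomorphic by a map preserving the distinguished element.*

For equations modulo 6, for example, the possible types are the 2-part and the 3-part.

**Lemma 3** *If $\mu\prec\nu$ and $\mu'\prec\nu'$ satisfy $\nu\wedge\mu'=\mu$ and $\nu\vee\mu'=\nu'$, they have the same type.*

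**Proof** For any $\rho$, we have $[\rho,\nu']=[\rho,\nu]\vee[\rho,\mu']$. This is below $\mu'$ exactly when $[\rho,\nu]\le\nu\wedge\mu'=\mu$. So the centralizers coincide. The common centralizer contains $\mu'$, so it contains $\nu$ if and only if it contains $\nu'$.

Suppose both covers are abelian. If $x\mathrel{\mu'}y\mathrel\nu z$, then
$$x=d(y,y,x)\mathrel\nu d(z,y,x)\mathrel{\mu'}d(z,y,y)\mathrel\mu z.$$
Thus $\nu'=\nu\circ\mu'$, and the homomorphism $y/\mu\mapsto y/\mu'$ between the blocks at $g$ is onto. It is injective because $\nu\wedge\mu'=\mu$. □

For a type $K$ and congruences $\theta\le\psi$, let $\ell_K(\theta,\psi)$ be the number of covers of type $K$ in a maximal chain from $\theta$ to $\psi$. By Lemma 3 and the Jordan–Hölder theorem for modular lattices, this number does not depend on the chain. By Lemma 3 and the isomorphism of transposed intervals,
$$\ell_K(\theta\wedge\psi,\theta)=\ell_K(\psi,\theta\vee\psi).\tag{1}$$
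We write $0$ and $1$ for the least and greatest congruences. The absence of squares is used only in the next lemma.

**Lemma 4** *For every type $K$ and variable $i$, we have $\ell_K(\eta_i,1)\le1$. If $K$ is nonabelian, then even $\ell_K(0,1)\le1$.*

**Proof** Let $\mu\prec\nu\le\mu'\prec\nu'$ be two covers of type $K$, with centralizer $\rho$. Since $\nu\le\mu'\le\rho$, the type $K$ is abelian. This proves the second claim. It also gives $\nu'\le\rho$, so $[\nu',\nu]\le\mu$ and $[\nu',\nu']\le\mu'$.

Suppose now that $\eta_i\le\mu$, and regard all four congruences as congruences of $B_i$. We construct a square. Choose $e\in B_i$ such that $V=(e/\nu')/\mu'$ is nontrivial. By Fact 2, $V$ is an abelian group with zero $e/\mu'$. As the types agree, there is an isomorphism $\varphi:(e/\nu)/\mu\to V$ with $\varphi(e/\mu)=0$. Put
$$E=e/\nu',\qquad P=\nu\cap E^2,\qquad u(x)=x/\mu',\qquad w(x,x')=\varphi\big(d(x',x,e)/\mu\big).$$
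The map $w$ is well defined because $d(x',x,e)\mathrel\nu d(x,x,e)=e$. It is a homomorphism by Fact 2(2) and idempotence. Clearly $w(x,x)=0$, and $u(x)=u(x')$ on $P$.

For $x'\in e/\nu$, Fact 2(1) gives $w(e,x')=\varphi(x'/\mu)$. So the image of $P$ under $(u,w)$ contains both $V\times\{0\}$ and $\{0\}\times V$. It is closed under $d$, which acts as $x-y+z$, so it is $V^2$.

Finally, $d:V^3\to V$ is a homomorphism by Fact 2(2), and hence so is subtraction, $(x,y)\mapsto d(x,y,0)$. Each of $L$ and $W$ is therefore the set on which two homomorphisms agree. So both are subalgebras of $\mathbf D^4$ and are definable. This contradicts the absence of squares. □

For a congruence $\theta$ of $B_i$, put $\chi_{K,i}(\theta)=\ell_K(\eta_i,\theta)$. This function is monotone, and it takes values in $\{0,1\}$ by Lemma 4. By (1), if it equals 1 on two congruences, it equals 1 on their meet.

Now define $r_K(Y)=\ell_K(\eta_Y,1)$. Then $r_K(\emptyset)=0$, and (1) gives
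$$r_K(Y\cup\{i\})-r_K(Y)=\chi_{K,i}(\theta_i(Y)).\tag{2}$$
These increments are 0 or 1, and they do not increase as $Y$ grows. Hence $r_K$ is the rank function of a matroid $M_K$ on $Var(\Sigma)$.

Only the types of covers of the algebras $B_i$ matter, and there are $O(|Var(\Sigma)|)$ such covers. By Fact 2, the centralizer in $B$ of a cover of $B_i$ is the inverse image of its centralizer in $B_i$. Its block at $g$ is isomorphic to its block at $g(i)$. So whether a cover of $B_i$ and a cover of $B_j$ have the same type depends only on these covers and on the projection of $B$ onto $\{i,j\}$. As $\Gamma$ is fixed, this can be read from a finite table. The types, and by (2) the ranks, are thus computable in polynomial time.

### 5.3 From Circuits to Explanations

Call a type $K$ *active* if it is abelian and its block at some $g\in B'$ is nontrivial. This can be tested from the projections of $B'$ onto single variables.

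Call $S\subseteq A\setminus Q$ a *$K$-circuit* if it is independent in $M_K$ and is a circuit of the contraction $M_K/Q$. For any $i\in S$, this is equivalent to the following conditions, where $\chi=\chi_{K,i}$:
$$\begin{aligned}
&\chi\big(\theta_i(Q\cup(S-i))\big)=0,\\
&\chi\big(\theta_i(Q\cup(S-i-j))\big)=1\quad\text{for all }j\in S-i,\\
&\chi\big(\theta_i(S-i)\big)=1.
\end{aligned}\tag{3}$$
Indeed, by (2), the first two lines say that $S-i$ is a minimal set spanning $i$ in $M_K/Q$, that is, that $S$ is a circuit there. Then $S-i$ is independent in $M_K$, and the third line says that $S$ is too.

**Proposition 1** *The domain of every best explanation of size at least $k$ is a $K$-circuit for some active type $K$. Conversely, if $K$ is active, every $K$-circuit is the domain of a best explanation.*

**Proof** Let $f$ be a best explanation with domain $S$, where $|S|\ge k$. Take $i$, $\theta$ and $g$ as in Lemma 2. The pair $(g(i),f(i))$ is not in $\theta$. So a maximal chain of congruences of $B_i$ from $\theta$ to $1$ contains a cover $\mu\prec\nu$ with this pair in $\nu\setminus\mu$. Let $K$ be its type. By Lemma 4, $\chi_{K,i}(\theta)=0$.

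If a congruence $\kappa$ of $B_i$ contains the pair, then $(\kappa\wedge\nu)\vee\mu=\nu$, so (1) gives $\chi_{K,i}(\kappa)=1$. By Lemma 2(a) and (b), the pair belongs to all the congruences in the last two lines of (3). Thus $S$ is a $K$-circuit. Since $r_K(S)=|S|\ge2$, the type $K$ is abelian by Lemma 4. Its block at $g$ is nontrivial, so it is active.

Conversely, let $S$ be a $K$-circuit with $K$ active. Fix $i\in S$ and put $\theta=\theta_i(Q\cup(S-i))$. Let $\mathcal Y$ consist of $S-i$ and the sets $Q\cup(S-i-j)$ for $j\in S-i$. Let $\kappa$ be the meet of the congruences $\theta_i(Y)$ for $Y\in\mathcal Y$. By (3), $\chi_{K,i}(\kappa)=1$ and $\chi_{K,i}(\kappa\wedge\theta)=0$. So there is a cover of type $K$ with
$$\kappa\wedge\theta\le\mu\prec\nu\le\kappa.$$
Since $K$ is active, there are $g\in B'$ and $b\in B_i$ with $(a,b)\in\nu\setminus\mu$, where $a=g(i)$.

Consider the map $\sigma(y)=d(y,a,a)$. By Fact 2(1), it maps the finite set $b/\mu$ into itself. Replacing $b$ by an iterate, we may assume that $b$ is a periodic point of $\sigma$.

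We claim that $(a,b)\in\tau_i(Y)$ for each $Y\in\mathcal Y$. Let $\tau$ be any reflexive and symmetric subalgebra of $B_i^2$, and suppose $(a,z),(z,y)\in\tau$. Applying $d$ to the pairs $(z,y),(z,a),(a,a)$ gives $(a,\sigma(y))\in\tau$. Applying this repeatedly to the powers of $\tau_i(Y)$, we see that
$$(a,b)\in\tau_i(Y)^{2^n}\quad\text{implies}\quad(a,\sigma^n(b))\in\tau_i(Y).$$
The premise holds for all large $n$, since $(a,b)\in\theta_i(Y)$. Taking $n$ to be a multiple of the period of $b$ proves the claim.

Let $f$ agree with $g$ on $S-i$, and set $f(i)=\sigma(b)$. For $Y\in\mathcal Y$, the claim provides $h,h'\in B$ that agree on $Y$, with $h(i)=b$ and $h'(i)=a$. Then $d(h,h',g)\in B$ agrees with $g$ on $Y$ and takes the value $\sigma(b)$ at $i$. For $Y=S-i$, this shows that $f$ is consistent with $\Sigma$. The other choices of $Y$, together with $g$ itself, show that every proper restriction of $f$ is consistent with $\Sigma\wedge c$.

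If $f$ were consistent with $\Sigma\wedge c$, then $(a,\sigma(b))$ would belong to $\theta\wedge\nu\le\mu$. This is impossible because $\sigma(b)\mathrel\mu b$. So $f$ is a best explanation. □

The algorithm is as follows.

> Print all best explanations of size less than $k$;
> **If** $\Sigma\wedge c$ is unsatisfiable **then** stop **endif**;
> **For** every active type $K$ and every $K$-circuit $S$ **do**
> &emsp;**If** $|S|\ge k$ and $S$ has not been met before **then**
> &emsp;&emsp;print all best explanations with domain $S$;
> &emsp;**Endif**;
> **Endfor**;

**Proposition 2** *This algorithm enumerates the best explanations in incremental polynomial time. Moreover, relevance is decidable in polynomial time.*

**Proof** Correctness follows from Proposition 1. To generate the $K$-circuits, write $r=r_K$, and let $r'(Y)=r(Y\cup Q)-r(Q)$ be the rank function of $M_K/Q$. The $K$-circuits are exactly the minimal sets $Y\subseteq A\setminus Q$ with $r(Y)>r'(Y)$. Indeed, deleting any element from such a minimal set lowers $r$ and preserves $r'$, and the two ranks agree on its proper subsets. The converse is immediate.

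If $r(Q)=0$, there are no $K$-circuits. Otherwise, add $r(Q)$ new elements freely to the flat spanned by $Q$ (Oxley, 2011, Section 7.2). Contract all of them but one, called $*$, and restrict to $(A\setminus Q)\cup\{*\}$. In the resulting matroid $N_K$, a set $Y\subseteq A\setminus Q$ has rank $\min(r(Y),r'(Y)+1)$, and $Y\cup\{*\}$ has rank $r'(Y)+1$. So $Y$ spans $*$ exactly when $r(Y)>r'(Y)$. The $K$-circuits are therefore the circuits of $N_K$ through $*$, with $*$ removed, and Fact 3 applies.

Each generated set is the domain of a best explanation, and it is generated at most once per type. So before the $N$th output, only $O(N\cdot|Var(\Sigma)|)$ sets are generated. Together with Lemma 2, this gives the time bound.

Finally, an abducible is relevant if and only if it occurs in a best explanation of size less than $k$, or lies in the connected component of $*$ in $N_K$ for some active $K$. Components can be computed from the fundamental circuits of a basis. □

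## 6. Intractable Classes

Both reductions start from a CNF $\phi=C_1\wedge\dots\wedge C_n$ whose clauses are nonempty and not tautological. Each builds a problem $\Pi^c=(\Sigma^c,\alpha,A)$, where $\Sigma^c$ uses two fixed definable relations and $\Sigma^c\wedge c$ is satisfiable. Every use of a relation stands for one fixed definition of it, with fresh non-abducible auxiliary variables.

We first explain how to pass from $\Pi^c$ to a problem $\Pi$ over $\Gamma$. Introduce a non-abducible variable $s_a$ for each $a\in D$. Replace every constant constraint $x=a$ by $x=s_a$, and add the literals $s_a\ne a$ to the query. Call the new knowledge base $\Sigma$. The hypotheses consistent with both the knowledge base and the negated query are unchanged, and consistency with $\Sigma^c$ implies consistency with $\Sigma$. Therefore:

- **(A)** Every best explanation for $\Pi^c$ is one for $\Pi$.
- **(B)** Every best explanation for $\Pi$ is a minimal hypothesis inconsistent with $\Sigma^c\wedge c$. If it is consistent with $\Sigma^c$, it is a best explanation for $\Pi^c$.

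Equalities are then removed by merging variables, a merged variable being abducible if one of its members is. A best explanation never assigns two variables that are forced to be equal, and such abducibles are interchangeable. So merging preserves relevance and the sizes of best explanations.

### 6.1 Languages without Few Subpowers

Let $F\le\mathbf D^{D^2}$ be the algebra of binary operations of $\mathbf D$, and let $x,y\in F$ be the two projections. Let $H\le F^2$ be generated by $(x,y)$ and $(y,x)$. Let $G\le F^3$ be generated by
$$(x,x,x),\quad(x,y,y),\quad(y,x,x),\quad(y,y,y),\quad(y,x,y).$$
Representing an element of $F$ by $|D|^2$ variables makes $G$ and $H$ definable relations. The next lemma is an instance of the modularity test of Dent et al. (2012).

**Lemma 5** *If $\Gamma$ does not have few subpowers, the digraph $\{(z,z')\mid(x,z,z')\in G\}$ has no path from $x$ to $y$.*

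**Proof** Each arc goes from $h(x,y,x,y,x)$ to $h(x,y,x,y,y)$, for some operation $h$ of $\mathbf D$ satisfying the identity $h(x,x,y,y,y)=x$.

Consider the free algebra on generators $a,a',b,b'$ in the variety of $\mathbf D$. Let $\theta$ be the congruence generated by $(a,b)$ and $(a',b')$, let $\psi$ be generated by $(a,a')$ and $(b,b')$, and let $\kappa$ be generated by $(b,b')$. By Day (1969), the variety is congruence modular if and only if $(a,a')\in\kappa\vee(\theta\wedge\psi)$.

For $h$ as above, the four elements in
$$h(a,a',a,a',a)\mathrel\theta h(a,a',b,b',b)\mathrel\kappa h(a,a',b,b',b')\mathrel\theta h(a,a',a,a',a')$$
are all $\psi$-related to $a$. So the first and last are related by $\kappa\vee(\theta\wedge\psi)$. A path from $x$ to $y$ would therefore imply Day's condition, contradicting Fact 1. □

**Proposition 3** *If $\Gamma$ does not have few subpowers, it is NP-hard to decide whether there is a best explanation of size greater than $t=2|D|^2$.*

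**Proof** We may assume that $\phi$ consists of $t+1$ copies of one formula on disjoint sets of variables. Use $F$-valued variables $X_\lambda$ for each literal $\lambda$, and $z_0,\dots,z_n$. Let $\Sigma^c$ consist of
$$H(X_v,X_{\neg v})\ \text{ for each variable }v,\qquad G(X_\lambda,z_{j-1},z_j)\ \text{ for each }j\text{ and }\lambda\in C_j.$$
The abducibles are the variables making up the $X_\lambda$, and $c$ says that $z_0=x$ and $z_n=y$.

Encode a truth assignment by setting $X_\lambda=x$ for true literals and $X_\lambda=y$ for false ones. Every such hypothesis is consistent with $\Sigma^c$, by setting all $z_j=x$. If the assignment falsifies $C_j$, it is consistent with $\Sigma^c\wedge c$, by setting $z_l=x$ for $l<j$ and $z_l=y$ for $l\ge j$. If it satisfies $\phi$, it is inconsistent with $\Sigma^c\wedge c$ by Lemma 5.

Suppose $\phi$ is satisfiable, and take a best explanation contained in the encoding of a satisfying assignment. For every clause, it must assign part of $X_v$ or $X_{\neg v}$ for some variable $v$ of that clause. Otherwise it would extend to the encoding of a falsifying assignment. So its size exceeds $t$, and (A) applies.

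Suppose $\phi$ is unsatisfiable and has $N$ variables. The projection of $\mathcal M(\Sigma^c\wedge c)$ onto $A$ is a subalgebra of $H^N$ containing $\{(x,y),(y,x)\}^N$. By idempotence we can generate one factor at a time, so this projection is all of $H^N$. Thus $\Pi^c$ has no explanation. Moreover, a minimal hypothesis inconsistent with $\Sigma^c\wedge c$ concerns only one factor $H$. By (B), all best explanations for $\Pi$ have size at most $t$. □

### 6.2 Languages with a Square

Here we give two ways of learning a hidden group element. One can select two contradictory literals, or one literal from every clause. Disjunctions of this kind are a standard source of hard enumeration problems (see Gurvich & Khachiyan, 1999), and the linear encoding follows the secret-sharing scheme of Benaloh and Leichter (1990). A square lets the same abducibles take part in both ways.

**Proposition 4** *If $\Gamma$ has few subpowers and a square, it is NP-hard to decide whether there is a best explanation of size greater than $k$.*

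**Proof** We may assume $n>k$. The *main variables* are $z_0,\dots,z_n$, a variable $y_\lambda$ for each literal, and two abducibles $x_o,x'_o$ for each occurrence $o=(\lambda,j)$ of a literal $\lambda$ in a clause $C_j$. Write $\Delta=u(z_n)-u(z_0)$. Using $L$ and $W$, let $\Sigma^c$ say that
$$u(y_v)-u(y_{\neg v})=\Delta$$
for each variable $v$ of $\phi$, and that
$$u(x_o)=u(y_\lambda),\qquad(x_o,x'_o)\in P,\qquad w(x_o,x'_o)=u(z_j)-u(z_{j-1})$$
for each $o=(\lambda,j)$. Also add the redundant constraints $L(x,x,x,x)$ and $W(x,x,x,x)$ for every abducible $x$. Fix $e\in E$, and let $c$ say that $z_0=z_n=e$.

Only the differences between the values $u(z_j)$ matter in $\Sigma^c$. So a hypothesis is consistent with $\Sigma^c\wedge c$ if and only if it extends to a model of $\Sigma^c$ with $\Delta=0$.

Say that a hypothesis *touches* $o$ if it assigns $x_o$ or $x'_o$. It has a *conflict* if it touches occurrences of two opposite literals. We make two observations about $\Pi^c$.

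First, the values of two conflicting abducibles determine $\Delta$. So a best explanation with a conflict consists of just these two literals.

Second, an explanation $f$ without a conflict touches an occurrence in every clause. Suppose that it misses $C_j$. We modify a model extending $f$, keeping the pair $(x_o,x'_o)$ of every touched occurrence:

- For each $v$, make $u(y_v)$ and $u(y_{\neg v})$ equal, keeping the old value for the literal that has a touched occurrence, if there is one.
- Keep the increments $u(z_l)-u(z_{l-1})$ for $l\ne j$, and choose the $j$th so that $\Delta=0$.
- Give each untouched occurrence a pair with the required values of $u$ and $w$. This is possible because $P$ maps onto $V^2$.

The result is a model extending $f$ with $\Delta=0$, a contradiction.

Suppose $\phi$ is satisfiable. Choose in each clause an occurrence that is true under a fixed satisfying assignment. Take a model of $\Sigma^c$ with $\Delta\neq0$, which exists since $P$ maps onto $V^2$, and restrict it to the chosen pairs. Their $w$-values sum to $\Delta$, so this is an explanation without a conflict. Any best explanation contained in it has size at least $n>k$, and (A) applies.

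Suppose $\phi$ is unsatisfiable. Then a hypothesis touching every clause has a conflict, so all best explanations for $\Pi^c$ have size 2. By (B), it remains to show that a best explanation $f:S\to D$ for $\Pi$ with $|S|>k$ would be consistent with $\Sigma^c$.

Let $R$ be the projection of $\mathcal M(\Sigma)$ onto $\{s_a\mid a\in D\}\cup S$, and let $\iota$ be the intended assignment $s_a\mapsto a$. We have $(\iota',f)\in R$ for some $\iota'$. By (B), every proper restriction of $f$ is consistent with $\Sigma\wedge\iota$. Pick $x\in S$, and let $g$ be the constant assignment on $S$ with value $b=f(x)$.

The literal $x=b$ is consistent with both $\Sigma\wedge\iota$ and $\Sigma\wedge\iota'$. By the redundant constraints on $x$, the definitions of $L$ and $W$ hold at $(b,b,b,b)$ under both readings of the constants. So under both readings, giving all main variables the value $b$ extends to a model. Hence $(\iota,g),(\iota',g)\in R$, and Lemma 1 gives $(\iota,f)\in R$, as required. □

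**Proof of Theorem 1** Part 1 is Proposition 2. The NP-hardness in part 2 follows from Propositions 3 and 4, whose queries have at most $2|D|^2+|D|$ literals.

There are at most $(|A||D|+1)^t$ hypotheses of size at most $t$. Given an output-polynomial algorithm, run it for the time allowed for that many outputs. A larger best explanation exists exactly when the algorithm prints one or fails to finish. Such an algorithm would therefore imply P = NP.

Finally, by Fact 1, having few subpowers is equivalent to Day's condition, which can be checked on the finite set of 4-ary polymorphisms of $\Gamma^c$. There are finitely many candidate squares up to isomorphism, since $|V|\le|D|$. Definability of a relation with $N$ tuples can be checked on the $N$-ary polymorphisms of $\Gamma^c$. □

## 7. Consequences

**Corollary 1** *Suppose $\Gamma$ contains the constants. If it has few subpowers and no square, relevance is decidable in polynomial time. Otherwise, unless P = NP, relevance is not decidable in polynomial time, and enumeration is not output-polynomial even when the query is a single literal $q\ne a$.*

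**Proof** The positive claim is in Proposition 2. For the negative claims we can use $\Pi^c$ directly.

In Proposition 3, $\phi$ is satisfiable if and only if $\Pi^c$ has an explanation, and if and only if some abducible is relevant. List the literals of $c$ as $c_1,\dots,c_l$. An explanation exists if and only if one exists for some problem $(\Sigma^c\wedge c_1\wedge\dots\wedge c_{j-1},\neg c_j,A)$. An output-polynomial algorithm would decide each of these questions in polynomial time.

In Proposition 4, moving $z_0=e$ into the knowledge base leaves the explanations unchanged and leaves one literal in the query. For relevance, add to $\phi$ a unit clause on a new variable, with occurrence $o$. This occurrence is in no conflict. So one of $x_o,x'_o$ is relevant exactly when $\phi$ is satisfiable. □

**Corollary 2** *Let $D$ be a finite group, and let $\Gamma$ consist of all cosets of subgroups of $D^4$. Then case 1 of Theorem 1 holds if and only if $|D|$ is squarefree. The same is true for linear equations modulo $m$, that is, for $D=\mathbb Z_m$ with the relation $x+y=z$ and the constants.*

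**Proof** In both cases the nonempty definable relations are cosets, and all subgroups of $D^4$ are definable. The operation $x_1x_2^{-1}x_3$, with dummy arguments added, satisfies Definition 1.

If $q^2$ divides $|D|$ for a prime $q$, take a subgroup $E$ of order $q^2$, which is abelian. Take a surjective homomorphism $u:E\to\mathbb Z_q$ and an isomorphism $\varphi:\ker u\to\mathbb Z_q$. Then $P=\{(x,x')\mid u(x)=u(x')\}$ and $w(x,x')=\varphi(x'x^{-1})$ give a square.

Conversely, given a square, let $U=\{(x,x')\in E^2\mid u(x)=u(x')\}$. The relations
$$\{(x,x)\mid x\in E\}\subseteq w^{-1}(0)\subseteq P\subseteq U\subseteq E^2$$
are definable from $L$ and $W$. So they are cosets, and each cardinality divides the next. The nonempty fibres of a coset under a projection have equal size. Applied to $W$ and $L$, this gives $|P|=|V|\,|w^{-1}(0)|$ and $|E|^2=|V|\,|U|$. Hence $|V|^2$ divides $|E|$, which divides $|D|$. □

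For squarefree $m$, the query may also be any disjunction of linear disequations, since each left-hand side can be named by a new non-abducible variable. For $m=2$, this is the affine class of Zanuttini (2003).

## 8. Discussion and Perspectives

For clause queries, and assuming P ≠ NP, finite languages fall into three classes:

- With few subpowers and no square, all best explanations can be enumerated in incremental polynomial time (Proposition 2).
- With few subpowers and a square, one best explanation can be found in polynomial time by comparing projections, but enumeration is not output-polynomial (Proposition 4).
- Without few subpowers, enumeration is not output-polynomial, and if the language has constants, even the existence of an explanation is NP-hard (Proposition 3).

The middle class cannot be seen in propositional logic. In a square, $u$ has at least two fibres and each contains at least two values, so the domain must have at least four elements.

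Several questions remain. We obtain incremental polynomial time, and make no claim about polynomial delay or polynomial space. Our queries are disjunctions of literals $q\ne a$. Over larger domains, a query $q=a$ is a conjunction of such literals, and the algorithm does not cover it. Equations modulo 6 are a natural first case to study, since an explanation must then span $q$ in a binary and a ternary matroid at once. Finally, Proposition 1 uses the freedom to give an abducible any value, so restricting the allowed values may lead to a different dividing line.

## References

Barto, L. (2018). Finitely related algebras in congruence modular varieties have few subpowers. *Journal of the European Mathematical Society, 20*.

Benaloh, J., & Leichter, J. (1990). Generalized secret sharing and monotone functions. In *Proc. CRYPTO '88*.

Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M., & Willard, R. (2010). Varieties with few subalgebras of powers. *Transactions of the AMS, 362*.

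Bova, S., Chen, H., & Valeriote, M. (2013). Generic expression hardness results for primitive positive formula comparison. *Information and Computation, 222*.

Creignou, N., & Zanuttini, B. (2006). A complete classification of the complexity of propositional abduction. *SIAM Journal on Computing, 36*.

Day, A. (1969). A characterization of modularity for congruence lattices of algebras. *Canadian Mathematical Bulletin, 12*.

Dent, T., Kearnes, K., & Szendrei, Á. (2012). An easy test for congruence modularity. *Algebra Universalis, 67*.

Eiter, T., & Makino, K. (2007). On computing all abductive explanations from a propositional Horn theory. *Journal of the ACM, 54*.

Freese, R., & McKenzie, R. (1987). *Commutator Theory for Congruence Modular Varieties*. Cambridge University Press.

Geiger, D. (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics, 27*.

Gurvich, V., & Khachiyan, L. (1999). On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Applied Mathematics, 96–97*.

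Idziak, P., Marković, P., McKenzie, R., Valeriote, M., & Willard, R. (2010). Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing, 39*.

Kearnes, K., & Szendrei, Á. (2012). Clones of algebras with parallelogram terms. *International Journal of Algebra and Computation, 22*.

Khachiyan, L., Boros, E., Elbassioni, K., Gurvich, V., & Makino, K. (2005). On the complexity of some enumeration problems for matroids. *SIAM Journal on Discrete Mathematics, 19*.

Nordh, G., & Zanuttini, B. (2008). What makes propositional abduction tractable. *Artificial Intelligence, 172*.

Oxley, J. (2011). *Matroid Theory* (2nd ed.). Oxford University Press.

Schmidt, J., Maizia, M., Lagerkvist, V., & Fichte, J. K. (2025). Complexity of faceted explanations in propositional abduction. arXiv:2507.14962.

Wrona, M. (2014). Local-to-global consistency implies tractability of abduction. In *Proc. AAAI 2014*.

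Zanuttini, B. (2003). New polynomial classes for logic-based abduction. *Journal of Artificial Intelligence Research, 19*. arXiv:1106.5263.
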